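# Calibrated Posterior Stopping for Arbitrary Composite Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simplest Bayesian sequential test, which rejects a null hypothesis $H$ as soon as its posterior probability falls below $\delta$. Frequentist guarantees for this rule are known when $H$ is a single distribution or has convex or group structure. For other nulls, existing methods tighten the threshold, tune the prior to a sample size, or replace the posterior by a maximized likelihood. We show that in every regular exponential family, every closed null admits a single proper prior for which the unmodified rule has type-I error at most $\delta$, at all points of $H$ and for all $\delta\le 1/2$. The resulting test has asymptotically optimal sample complexity at every alternative. For Gaussian means the prior is explicit and puts its null mass on nearest-point projections, which we show to be necessary. We also prove that no prior keeps the guarantee under arbitrary adaptive sampling, even with two arms.

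## 1 INTRODUCTION

In sequential testing, a learner observes independent draws from an unknown distribution $P_\theta$ and wants to reject a false hypothesis $\theta\in H$ as early as possible. A Bayesian learner fixes a prior $\Pi$, updates the posterior $\Pi_t$, and stops at
$$\tau_\delta\triangleq\inf\{t\ge1:\ \Pi_t(H)\le\delta\}.\tag{1}$$
This rule is common in A/B testing and in the experimental sciences, and it is a natural companion to posterior sampling in pure exploration (Russo, 2016).

The rule controls the error on average over the prior, whereas fixed-confidence learning requires control at every $\theta\in H$. Whether a Bayesian can monitor the data continuously and still obtain the second guarantee is a long-debated question (Edwards et al., 1963; Rouder, 2014; de Heide and Grünwald, 2021). The difficulty comes from composite nulls. Their posterior probability averages the likelihood over $H$, and this average can fall short of the likelihood of the true parameter by a power of $t$.

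Many hypotheses in learning are composite and non-convex. Examples are that two features are conditionally independent, that a given arm is not the best, or that an effect is not mediated by a given variable. To our knowledge, it was not known which hypotheses admit a prior that makes (1) valid. We show that in exponential families all closed hypotheses do.

### 1.1 Related Work

For a simple null, the Bayes factor is a martingale and validity follows from Ville's inequality (Robbins, 1970). Pollak (1978) proved that such mixture rules are almost optimal in dimension one. The martingale argument extends to nulls with a single least favorable member, such as convex ones (Grünwald et al., 2024a,b). Hendriksen et al. (2021) proved validity for group-invariant nulls with the right Haar prior. For some non-convex nulls, no useful test supermartingale exists (Ramdas et al., 2022).

Two methods apply to general nulls; see Ramdas et al. (2023) for a survey. The reverse information projection (Li, 1999; Grünwald et al., 2024a; Larsson et al., 2025) gives a valid Bayes factor, or a limit of Bayes factors, at a fixed sample size. Its null prior generally changes with that size, so it does not define one posterior that can be monitored. Universal inference (Wasserman et al., 2020) is valid at all times, but it maximizes the likelihood over $H$ and is conservative as a result.

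For a prior chosen independently of $H$, some hypotheses are always miscalibrated (Balch et al., 2019), and Martin (2024) asks which ones. Our prior depends on $H$. It combines two devices from Bayesian model choice: projecting a prior onto the null (McCulloch and Rossi, 1992), and letting the alternative density vanish near the null (Johnson and Rossell, 2010).

**Posterior Stopping in Pure Exploration.** Shang et al. (2020) showed that posterior stopping is $\delta$-correct for Gaussian best-arm identification when $\delta$ in (1) is replaced by a smaller, time-dependent threshold. Kone et al. (2025) treated Gaussian Pareto set identification with an inflated posterior. We show that some correction is unavoidable if validity is required under every sampling rule.

### 1.2 Main Contributions

- *Calibration of every hypothesis.* In any regular exponential family, every closed null has a prior, independent of $t$ and $\delta$, for which (1) is valid (Theorem 3). No convexity, smoothness or boundedness is assumed. For Gaussian means, the prior is given by a formula (Theorem 4).
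- *Optimality.* The test attains the optimal leading term of the sample complexity at every alternative. On average over the alternative prior, no valid test improves on it by more than a constant factor in $\delta$ (Theorem 5).
- *Necessary conditions.* For Gaussian means, a valid prior with a density off $H$ must charge the projections of that density, so no nontrivial prior with a Lebesgue density is valid (Theorem 1). Under arbitrary adaptive sampling, no nontrivial prior is valid at all (Theorem 6).

## 2 PROBLEM FORMULATION

Let $\rho$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not carried by an affine hyperplane. Set $A(\theta)\triangleq\log\int e^{\langle\theta,x\rangle}\rho(dx)$. We assume that the family is regular, meaning that $\Theta\triangleq\{A<\infty\}$ is nonempty and open. The law $P_\theta$ has density $e^{\ell_\theta(x)}$ with respect to $\rho$, where
$$\ell_\theta(x)\triangleq\langle\theta,x\rangle-A(\theta).$$
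The observations $X_1,X_2,\dots$ are i.i.d. with law $P_\theta$, and $\bar X_t$ is their running mean.

The map $\mu\triangleq\nabla A$ is a diffeomorphism from $\Theta$ onto an open convex set $\mathcal M$ (Brown, 1986). We write $\vartheta$ for its inverse. The conjugate $A^*(x)=\max_\theta\ell_\theta(x)$ is smooth on $\mathcal M$, with gradient $\vartheta$ and positive definite Hessian. For $x\in\mathcal M$, let
$$K(x,\theta)\triangleq \mathrm{KL}(P_{\vartheta(x)}\Vert P_\theta)=A^*(x)-\ell_\theta(x).$$

**Assumption 1.** The null $H$ is a nonempty, relatively closed, proper subset of $\Theta$.

The *Gaussian model* is $P_\theta=\mathcal N(\theta,I_d)$. In this model we write $\Delta(y)$ for the Euclidean distance from $y$ to $H$.

**Prior and Posterior.** For a finite measure $\Lambda$ on $\Theta$, define the marginal likelihood
$$m_t[\Lambda](x)\triangleq\int e^{t\ell_\theta(x)}\Lambda(d\theta),\qquad m_t[\Lambda]\triangleq m_t[\Lambda](\bar X_t).$$
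Let $\Pi_0$ and $\Pi_1$ be the unnormalized restrictions of $\Pi$ to $H$ and to $\Theta\setminus H$. The posterior odds against $H$ are $O_t\triangleq m_t[\Pi_1]/m_t[\Pi_0]$, and $\Pi_t(H)=1/(1+O_t)$.

**Learning Problem.** A stopping time $\sigma\ge1$ has *level* $\delta$ if $P_\theta(\sigma<\infty)\le\delta$ for all $\theta\in H$. A prior is *calibrated* if $\tau_\delta$ has level $\delta$ for every $\delta\in(0,1/2]$. Taking $b=(1-\delta)/\delta$ shows that a sufficient condition is
$$\sup_{\theta\in H}P_\theta(\exists t\ge1:\ O_t\ge b)\le\frac1{2b}\qquad\text{for all }b>0.\tag{2}$$
A prior carried by $H$ is calibrated but never rejects. We want a calibrated prior that also charges every open set of alternatives.

**Lower Bounds.** For $\theta\notin H$, let $D(\theta)\triangleq\min_{h\in H}\mathrm{KL}(P_\theta\Vert P_h)>0$. If $\sigma$ has level $\delta$ and $\mathbb E_\theta[\sigma]<\infty$, then a change of measure, Jensen's inequality and Wald's identity give $P_h(\sigma<\infty)\ge\exp(-\mathbb E_\theta[\sigma]\,\mathrm{KL}(P_\theta\Vert P_h))$. This yields the classical bound
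$$\mathbb E_\theta[\sigma]\ge\log(1/\delta)/D(\theta).\tag{3}$$

Calibration also constrains the prior. Recall that Lebesgue-almost every point of $\mathbb R^d$ has a unique nearest point in a closed set.

**Theorem 1.** *In the Gaussian model, let $\Pi$ be calibrated and let $\Pi_1$ have a Lebesgue density. Then the image of $\Pi_1$ under the nearest-point map onto $H$ is absolutely continuous with respect to $\Pi_0$. In particular, no prior with a Lebesgue density and $\Pi(H)<1$ is calibrated.*

The proof is in Appendix F.

## 3 CALIBRATION VIA PROJECTED PRIORS

Theorem 1 tells us where the null mass must be placed. Fix $\nu\triangleq\mathcal N(0,16I_d)$. Let $F\subseteq H$ be compact and nonempty, or let $F=H$ in the Gaussian model. The function
$$g_F(y)\triangleq\max_{h\in F}\ell_h(y),\qquad y\in\mathbb R^d,$$
is finite and convex, so it is differentiable almost everywhere. At a point of differentiability the maximizer is unique, and it equals $h_F(y)\triangleq\nabla g_F(y)$.

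The *projected prior* $\nu_F$ is the law of $h_F(Y)$ for $Y\sim\nu$. In the Gaussian model, $h_H$ is the nearest-point map.

**Null Likelihoods as Tangent Planes.** For a convex function $G$, write
$$G_y(x)\triangleq G(y)+\langle\nabla G(y),x-y\rangle$$
for its tangent plane at $y$, which is defined for almost every $y$. The tangent plane of $g_F$ at $y$ is the log-likelihood $\ell_{h_F(y)}$. For $\theta\in F$ and $T>0$, the function $G=T(g_F-\ell_\theta)$ is convex and nonnegative, and
$$\frac{m_t[\nu_F](x)}{e^{t\ell_\theta(x)}}=\int e^{(t/T)G_y(x)}\,\nu(dy).\tag{4}$$
The geometry of the null now enters only through a convex function. The following inequality controls all such functions at once.

**Lemma 2.** *Let $G:\mathbb R^d\to[0,\infty)$ be convex with at most quadratic growth. There is a probability density $f$ on $\mathbb R^d$ such that, for all $x\in\mathbb R^d$ and $s\ge1$,*
$$\Big(\int e^{sG_y(x)}\,\nu(dy)\Big)^{-1}\le 55^d\,e^{s(d+|x|^2/32)}f(x).$$

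At a given $x$, the likelihood of $\theta$ may exceed the null marginal by a power of $t$. Lemma 2 says that the integral of this ratio over a bounded set is nevertheless bounded, uniformly in $t$ and $\theta$. A smooth alternative prior supplies this integration. Moreover, the same $f$ serves all times within a constant factor of $T$, which allows us to handle optional stopping.

**Alternative Prior.** We cover the alternatives by countably many balls separated from $H$, and calibrate each ball by itself. We then mix the resulting priors, giving less weight to balls with larger constants. In the Gaussian model, this weighting is achieved by a density proportional to $\Delta(y)^4e^{-|y|^2/2}$.

## 4 MAIN THEORETICAL RESULTS

Our main result holds for every regular exponential family.

**Theorem 3.** *Under Assumption 1, there is a proper prior $\Pi$ that satisfies (2) and has a positive Lebesgue density on $\Theta\setminus H$. In particular,*
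$$P_\theta\big(\exists t\ge1:\ \Pi_t(H)\le\delta\big)\le\delta\qquad\text{for all }\theta\in H\text{ and }\delta\in(0,1/2].$$

The theorem covers conditional independence in contingency tables, Gaussian graphical models, and equality of Gaussian means with unknown unequal variances. Its prior is not explicit. For Gaussian means we can write one down, after translating the model so that $0\in H$.

**Theorem 4.** *There is a universal constant $C$ with the following property. In the Gaussian model, for every $d$ and every null $H\ni0$, the prior*
$$\Pi(dy)\ \propto\ \nu_H(dy)+C^{-d}\,\Delta(y)^4\,\mathcal N(0,I_d)(dy)$$
*satisfies (2).*

The constant does not depend on the shape of $H$. The factor $C^{-d}$ shifts the log-odds by $O(d)$, independently of $t$ and $\delta$.

**Sample Complexity.** The next result applies to both priors.

**Theorem 5.** *Let $\Pi$ be calibrated and charge every nonempty open subset of $\Theta\setminus H$.*

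*(i) For every $\theta\notin H$, we have $\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\to1/D(\theta)$ as $\delta\to0$.*

*(ii) Let $\theta\sim\Pi$. For every stopping time $\sigma$ of level $\delta$ and every $\lambda\ge1$ with $\lambda\delta<1$,*
$$\Pr(\sigma<\tau_{\lambda\delta}\mid\theta\notin H)\le\frac1\lambda\cdot\frac{\Pi(H)}{1-\Pi(H)}.$$

Part (i) matches (3). Part (ii) is finer, because its bound does not depend on $\delta$. For comparison, suppose that $H$ is a hyperplane in the Gaussian model. The maximized null likelihood used by universal inference then exceeds $m_t[\nu_H]$ by a factor of order $t^{(d-1)/2}$.

**Adaptive Sampling.** These guarantees allow the data to determine when to stop. They cannot also allow an arbitrary data-driven choice of what to observe.

**Theorem 6.** *Consider two unit-variance Gaussian arms with means $(\theta_1,\theta_2)$, and let $H=\{\theta_1\le\theta_2\}$. For every prior with $\Pi(H)<1$, there are a deterministic adaptive sampling rule and a point $h\in H$ such that*
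$$\limsup_{\delta\to0}\ P_h(\tau_\delta<\infty)/\delta=\infty.$$

## 5 DISCUSSION AND OPEN PROBLEMS

With i.i.d. data from an exponential family, the shape of the null is never an obstacle to frequentist validity of posterior stopping. One prior serves all sample sizes and all levels up to $1/2$.

Our results have limitations. The constants are not optimized, and we make no claim about the cost of computing the posterior. We bound the probability that the odds cross a threshold, which is weaker than showing that they form an e-process.

Several questions remain. One is whether a single prior can calibrate all answers of an identification problem simultaneously. Another is whether a prior can be matched to one fixed, asymptotically optimal bandit sampling rule, which Theorem 6 does not exclude. Finally, identity (4) relies on the log-likelihood being affine in a sufficient statistic, so other models would need a different argument.

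## A NOTATION TABLE

| Symbol | Definition |
|---|---|
| $\ell_\theta(x)$ | Log-likelihood per observation when the empirical mean is $x$ |
| $\mu,\ \vartheta$ | Mean map and its inverse |
| $K(x,\theta)$ | Divergence $A^*(x)-\ell_\theta(x)$ |
| $m_t[\Lambda]$ | Marginal likelihood of the measure $\Lambda$ |
| $O_t$ | Posterior odds against $H$ |
| $\nu,\ \nu_F$ | $\mathcal N(0,16I_d)$ and its projection onto $F$ |
| $G_y$ | Tangent plane of $G$ at $y$ |
| $\Delta(y)$ | Distance from $y$ to $H$ in the Gaussian model |

## B THE TANGENT-PLANE INEQUALITY

In this section, we prove Lemma 2. The idea is to apply Jensen's inequality under an exponential tilt of a log-concave density. Under such a tilt, the mean of a tangent plane can be computed exactly.

*Proof of Lemma 2.* Let $W(y)=|y|^2/32$ and $\Phi=G+W\ge0$. For $u\in\mathbb R^d$, define
$$Z(u)=\int e^{\langle u,y\rangle-\Phi(y)}dy,\qquad q_u(y)=\frac{e^{\langle u,y\rangle-\Phi(y)}}{Z(u)},$$
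and let $Y\sim q_u$. The density $q_u$ is locally Lipschitz with Gaussian decay, and $\nabla\Phi$ grows at most linearly. Integration by parts therefore gives $\mathbb E\nabla\Phi(Y)=u$ and $\mathbb E\langle\nabla\Phi(Y)-u,Y\rangle=d$. Hence, for every $x$,
$$\mathbb E\,\Phi_Y(x)=\mathbb E\,\Phi(Y)+\langle u,x-\mathbb EY\rangle-d.\tag{B.1}$$
Let $m$ be the mean of $q_0$. By Jensen's inequality, $\log Z(u)\ge\log Z(0)+\langle u,m\rangle$.

Fix $x$ and $s\ge1$, and write
$$I\triangleq\int e^{sG_y(x)-W(y)}dy=Z(u)\,\mathbb E\exp\big(sG_Y(x)+G(Y)-\langle u,Y\rangle\big).$$
Convexity of $W$ gives $G_y(x)=\Phi_y(x)-W_y(x)\ge\Phi_y(x)-W(x)$. Put $p=(sx+m)/(s+1)$. Using Jensen's inequality, $G\ge0$ and (B.1), we obtain
$$\log I\ge\log Z(0)+\mathbb E\big[s\Phi(Y)-(s+1)\langle u,Y-p\rangle\big]-s(d+W(x)).$$
Choose $u=sv/(s+1)$, where $v$ is a subgradient of $\Phi$ at $p$. The expression in brackets is then at least $s\Phi(p)$, so
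$$\log I\ge\log Z(0)+s\Phi(p)-s(d+W(x)).\tag{B.2}$$

It remains to remove the dependence of $p$ on $s$. Taking $u=0$ in (B.1) gives
$$\Phi(p)\ge\mathbb E\,\Phi_Y(p)=\mathbb E\,\Phi(Y)-d\ge\Phi(m)-d,$$
which is an inequality of Fradelizi (1997). Since $s\ge1$, the point $(x+m)/2$ lies on the segment $[m,p]$. Thus
$$\Phi\Big(\frac{x+m}2\Big)\le\max\{\Phi(m),\Phi(p)\}\le s\Phi(p)+d.$$
Let $f(x)=2^{-d}q_0((x+m)/2)$, which is a probability density. Then (B.2) yields $1/I\le(2e)^de^{s(d+W(x))}f(x)$. The integral in the lemma equals $(32\pi)^{-d/2}I$, and $2e\sqrt{32\pi}<55$. ∎

## C CALIBRATION IN EXPONENTIAL FAMILIES

We first treat one ball of alternatives, and then combine countably many balls. The auxiliary Lemmas 9 and 10 are proved in Appendix G.

### C.1 One Ball of Alternatives

**Proposition 7.** *Let $B_1\subset B_2\subset B_3$ be concentric closed balls of radii $r,2r,3r$, with $B_3\subset\mu(\Theta\setminus H)$. Let $\Lambda$ be the law of $\vartheta(U)$ for $U$ uniform on $B_1$. There are a measure $N$ on $H$ of mass $3$ and a constant $c<\infty$ such that*
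$$P_\theta\big(\exists t\ge1:\ m_t[\Lambda]\ge b\,m_t[N]\big)\le c/b\qquad\text{for all }\theta\in H,\ b>0.$$

*Proof.* We may assume that $b>1$. Below, $c$ denotes a finite constant that may change between occurrences. It never depends on $\theta$, $b$, $t$ or $x$.

**Construction.** Fix $h^\circ\in H$ and set
$$D_-=\min_{x\in B_3}\min_{h\in H}K(x,h),\qquad D_+=\max_{x\in B_3}K(x,h^\circ),$$
$$F=\Big\{h\in H:\ \min_{x\in B_3}K(x,h)\le D_+\Big\}.$$
By Lemma 9(a), we have $0<D_-\le D_+$, and $F$ is compact. It contains $h^\circ$.

Let $Q_t$ be the law of $(X_1,\dots,X_t)$ when the parameter is drawn from $\Lambda$, and let $\varepsilon_t=Q_t(\bar X_t\notin B_2)$. Lemma 9(c) gives $\varepsilon_t\le ce^{-t/c}$.

Suppose that $\varepsilon_t>0$. The law $Q_t(\cdot\mid\bar X_t\notin B_2)$ has finite divergence from $P_{h^\circ}^{\otimes t}$, because its log-density ratio is at most $\log(1/\varepsilon_t)+ct(1+|\bar X_t|)$. Applying Lemma 10 to this law gives a probability measure $W_t$ on $H$ such that
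$$\mathbb E_\theta\Big[\frac{m_t[\Lambda]}{m_t[W_t]}\mathbf 1\{\bar X_t\notin B_2\}\Big]\le2\varepsilon_t\qquad\text{for all }\theta\in H.\tag{C.1}$$
If $\varepsilon_t=0$, then (C.1) holds for any $W_t$, since all the laws involved are mutually absolutely continuous. Define
$$N=\delta_{h^\circ}+\nu_F+\sum_{t\ge1}\frac{W_t}{t(t+1)},\qquad E_t=\{m_t[\Lambda]\ge b\,m_t[N]\}.$$
We show that $\sum_tP_\theta(E_t)\le c/b$.

**Step 1: empirical means outside $B_2$.** Markov's inequality and (C.1) give
$$\sum_tP_\theta(E_t,\ \bar X_t\notin B_2)\le\frac2b\sum_tt(t+1)\varepsilon_t\le\frac cb.$$

**Step 2: reduction to a time window.** On $E_t\cap\{\bar X_t\in B_2\}$, we have
$$b\le\frac{m_t[\Lambda]}{m_t[\delta_{h^\circ}]}\le e^{tK(\bar X_t,h^\circ)}\le e^{tD_+}.$$
This event is therefore empty unless $t\ge T\triangleq(\log b)/D_+$.

If $\theta\notin F$, Lemma 9(b) bounds the remaining sum by $\sum_{t\ge T}e^{-tD_+}\le c/b$, and the proof is complete.

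Assume from now on that $\theta\in F$, and put $\lambda=D_+/D_-$. By the same lemma, the times $t>\lambda T$ contribute at most $\sum_{t>\lambda T}e^{-tD_-}\le c/b$. Only the times $t\in[T,\lambda T]$ remain.

**Step 3: from probabilities to volumes.** Since $\Lambda$ and $\nu_F$ have compact supports, the functions $\log m_t[\Lambda](\cdot)$ and $\log m_t[\nu_F](\cdot)$ are $ct$-Lipschitz. Hence there is a constant $c_0$ such that, on $E_t\cap\{\bar X_t\in B_2\}$, the ball of radius $r/t$ around $\bar X_t$ lies in
$$R_t\triangleq\{x\in B_3:\ c_0\,m_t[\Lambda](x)\ge b\,m_t[\nu_F](x)\}.$$

For $x\in B_3$, on the event $\{|\bar X_t-x|\le r/t\}$, the likelihood ratio of $\theta$ to $\vartheta(x)$ is at most $\exp(-tK(x,\theta)+r|\theta-\vartheta(x)|)$. The distance $|\theta-\vartheta(x)|$ is bounded by compactness. Lemma 9(d) then gives
$$P_\theta(|\bar X_t-x|\le r/t)\le c\,t^{-d/2}e^{-tK(x,\theta)}.$$
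By Fubini's theorem,
$$P_\theta(E_t,\ \bar X_t\in B_2)\le c\,t^d\int_{R_t}P_\theta(|\bar X_t-x|\le r/t)\,dx\le c\int_{R_t}t^{d/2}e^{-tK(x,\theta)}dx.\tag{C.2}$$

**Step 4: summing over the window.** Let $R$ be the union of the sets $R_t$ over integers $t\in[T,\lambda T]$. For $x\in R$, let $t(x)$ be the first such integer with $x\in R_t$.

The factor $t^{d/2}$ varies by at most $\lambda^{d/2}$ over the window, and $K(x,\theta)\ge D_-$. Summing a geometric series, we see that the sum of (C.2) over the window is at most
$$c\int_Rt(x)^{d/2}e^{-t(x)K(x,\theta)}dx.\tag{C.3}$$

Strong convexity of $A^*$ on $B_3$ gives $K(x,\vartheta(u))\ge|x-u|^2/c$ for $x,u\in B_3$. Integrating over $u\in B_1$ yields $m_t[\Lambda](x)\le c\,t^{-d/2}e^{tA^*(x)}$. For $x\in R_t$, it follows that
$$t^{d/2}e^{-tK(x,\theta)}\le c\,\frac{e^{t\ell_\theta(x)}}{m_t[\Lambda](x)}\le\frac cb\cdot\frac{e^{t\ell_\theta(x)}}{m_t[\nu_F](x)}.$$

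Now apply (4) and Lemma 2, with $G=T(g_F-\ell_\theta)$ and $s=t(x)/T\in[1,\lambda]$. As $B_3$ is bounded, the integrand in (C.3) is at most $(c/b)f(x)$ for a single probability density $f$. Thus (C.3) is at most $c/b$. ∎

### C.2 Proof of Theorem 3

Cover the open set $\mu(\Theta\setminus H)$ by the interiors of countably many balls $B_1^k$, $k\ge1$, each as in Proposition 7. Let $\Lambda_k$, $N_k$ and $c_k\ge1$ be the corresponding measures and constants. Normalize the finite measure
$$\sum_k2^{-k}N_k+\sum_k\frac{4^{-k}}{2c_k}\Lambda_k$$
to obtain $\Pi$. The first sum is carried by $H$. The second is carried by $\Theta\setminus H$ and has a positive density there.

All marginal likelihoods are finite almost surely. If $O_t\ge b$, then some $k$ must therefore satisfy
$$\frac{4^{-k}}{2c_k}\,m_t[\Lambda_k]\ge b\,2^{-k}m_t[N_k].$$
By Proposition 7 and a union bound, for every $\theta\in H$,
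$$P_\theta(\exists t:\ O_t\ge b)\le\sum_k\frac{c_k}{2c_k2^kb}=\frac1{2b}.\qquad∎$$

## D THE EXPLICIT GAUSSIAN PRIOR

In this section, we prove Theorem 4. We write $u\lesssim v$ when $u\le C_0^dv$ for a universal constant $C_0$. Polynomial factors in $d$ are absorbed by this notation.

Let $\varphi_t$ be the density of $\mathcal N(0,I_d/t)$, and define
$$\alpha_t(x)=\int\varphi_t(x-y)\Delta(y)^4\varphi_1(y)\,dy,\qquad\beta_t(x)=\int\varphi_t(x-h)\,\nu_H(dh).$$
Then $O_t=C^{-d}\alpha_t(\bar X_t)/\beta_t(\bar X_t)$.

Fix $\theta\in H$ and $b\ge1$, and let $R_t=\{\alpha_t\ge b\beta_t\}$. It suffices to prove that
$$\sum_{t\ge1}\int_{R_t}\varphi_t(x-\theta)\,dx\lesssim\frac1b.\tag{D.1}$$
Indeed, (D.1) gives $P_\theta(\exists t:\bar X_t\in R_t)\lesssim1/b$, a bound that is trivial for $b<1$. Then (2) follows for $C$ large enough.

Split time into blocks $[T,2T)$ with $T=1,2,4,\dots$. For a fixed block and a point $x$, write $\Delta=\Delta(x)$ and set
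$$\gamma=\frac1{\log b+4d},\qquad z=\gamma T,\qquad\omega=\min\{1,\ \Delta^2+1/T\}.$$

**Step 1: bounds on the marginals.** Let $t$ lie in the block. Gaussian conjugacy gives
$$\alpha_t(x)=\varphi_{t/(t+1)}(x)\,\mathbb E\,\Delta(Y)^4,\qquad Y\sim\mathcal N\Big(\frac{tx}{t+1},\frac{I_d}{t+1}\Big).$$
Here $\varphi_{t/(t+1)}(x)\le e^{-|x|^2/4}$ and $\Delta(Y)\le\Delta+|Y-x|$. Also $\mathbb E|Y-x|^4\lesssim(1+|x|)^4/T^2$, and $\Delta\le|x|$ because $0\in H$. Together these give $\mathbb E\Delta(Y)^4\lesssim(1+|x|)^4\omega^2$. Since every point of $H$ is at distance at least $\Delta$ from $x$, we obtain
$$\alpha_t(x)\lesssim\omega^2e^{-|x|^2/5},\qquad\beta_t(x)\le T^{d/2}e^{-T\Delta^2/2}.\tag{D.2}$$

Next, $|h_H(y)|\le2|y|$ because $0\in H$. Jensen's inequality then gives
$$\beta_t(x)\ge(t/2\pi)^{d/2}e^{-t(|x|^2+64d)}.$$
On the other hand, $\alpha_t(x)\le(t/2\pi)^{d/2}d(d+2)$. For $x\in R_t$, we deduce that $\log b\le2T(|x|^2+64d)+\log(d(d+2))$, and hence
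$$1/z\lesssim1+|x|^2.\tag{D.3}$$

**Step 2: interpolation.** For $x\in R_t$, we have $\beta_t\le(\alpha_t/b)^{1-\gamma}\beta_t^\gamma$. Note that $b^\gamma\le e$ and $\gamma\le1/(4d)$. Moreover,
$$T^{d\gamma/2}=z^{d\gamma/2}\gamma^{-d\gamma/2}\lesssim\max\{1,z\}^{1/8},$$
because $\gamma^{-\gamma}\le e^{1/e}$. Using (D.2), $1-\gamma\ge3/4$ and $\omega\le1$, we obtain
$$\beta_t(x)\lesssim b^{-1}\,\omega^{3/2}e^{-3|x|^2/20}\max\{1,z\}^{1/8}e^{-z\Delta^2/2}.\tag{D.4}$$

**Step 3: one block.** Suppose that $x\in R_t$ for some $t$ in the block, and let $t$ be the first such time. Since $|x-\theta|\ge\Delta$,
$$\sum_{t\le t'<2T}\varphi_{t'}(x-\theta)\le2^{d/2}\min\Big\{T,\ 1+\frac2{\Delta^2}\Big\}\varphi_t(x-\theta)\lesssim\frac{\varphi_t(x-\theta)}\omega.$$

Apply (4) and Lemma 2 to $G(y)=\frac T2(|y-\theta|^2-\Delta(y)^2)$, with $s=t/T\in[1,2)$. This gives
$$\varphi_t(x-\theta)\lesssim e^{|x|^2/16}f(x)\,\beta_t(x),$$
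where the probability density $f$ depends only on $T$, $\theta$ and $H$. By (D.4), the contribution of the block to the integrand of (D.1) at $x$ is $\lesssim b^{-1}f(x)\Psi(x)$, where
$$\Psi(x)=\omega^{1/2}e^{-z\Delta^2/2}\max\{1,z\}^{1/8}e^{-|x|^2/12}.$$

**Step 4: all blocks.** If $z\ge1$, we use $\omega^{1/2}\le\Delta+T^{-1/2}$, $\Delta e^{-z\Delta^2/2}\le z^{-1/2}$ and $T\ge z$ to get $\Psi(x)\le2z^{-3/8}$. If $z<1$, then (D.3) gives $\Psi(x)\le e^{-|x|^2/12}\lesssim z$.

Integrating against $f$, each block contributes $\lesssim b^{-1}\min\{z,z^{-3/8}\}$. The values $z=\gamma2^j$ form a geometric sequence, so the sum of $\min\{z,z^{-3/8}\}$ over the blocks is bounded by a universal constant. This proves (D.1). ∎

## E SAMPLE COMPLEXITY

*Proof of Theorem 5.* (i) Fix $\varepsilon\in(0,D(\theta))$, and let $g(x)=\max_{h\in H}\ell_h(x)$. By Lemma 9(a), the function $(\eta,x)\mapsto\ell_\eta(x)-g(x)$ is continuous on $\Theta\times\mathcal M$. It equals $D(\theta)$ at $(\theta,\mu(\theta))$. It therefore exceeds $D(\theta)-\varepsilon$ on an open neighborhood $V\times V'$ of that point, with $V\cap H=\emptyset$.

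Whenever $\bar X_t\in V'$, we have $O_t\ge\Pi(V)e^{t(D(\theta)-\varepsilon)}$. Consequently,
$$\mathbb E_\theta[\tau_\delta]\le1+\frac{\log(1/(\delta\,\Pi(V)))}{D(\theta)-\varepsilon}+\sum_{t\ge1}P_\theta(\bar X_t\notin V').$$
The series converges by Lemma 9(c). Letting $\delta\to0$ and then $\varepsilon\to0$ gives the upper bound. The lower bound is (3).

(ii) On $\{\sigma<\tau_{\lambda\delta}\}$, we have $\Pi_\sigma(H)>\lambda\delta$. Hence
$$\Pr(\sigma<\tau_{\lambda\delta})\le\frac{\mathbb E[\Pi_\sigma(H)\mathbf 1\{\sigma<\infty\}]}{\lambda\delta}=\frac{\Pr(\theta\in H,\ \sigma<\infty)}{\lambda\delta}\le\frac{\Pi(H)}\lambda.$$
Dividing by $\Pr(\theta\notin H)$ gives the claim. ∎

## F NECESSARY CONDITIONS

We treat Theorems 1 and 6 together. In round $t$, a sampling rule selects some coordinates on the basis of the past. It observes those coordinates of $\theta+\xi_t$, where the $\xi_t$ are i.i.d. with law $\mathcal N(0,I_d)$.

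Let $n_a(t)$ and $\bar X_a(t)$ be the count and the empirical mean of coordinate $a$. The likelihood of $h$ is proportional to
$$\exp\Big(-\frac12\sum_an_a(t)\big(h_a-\bar X_a(t)\big)^2\Big),\tag{F.1}$$
and $m_t[\cdot]$ now denotes its integral. If $\Pi(H)=0$, then $\tau_\delta=1$ and both theorems are immediate. We therefore assume that $\Pi(H)>0$.

### F.1 A Criterion for Miscalibration

**Lemma 8.** *Let $N$ be a finite measure on $H$, and let $S\subseteq H^c$ satisfy $\Pi(S)>0$. Suppose that for every $\theta\in S$, $P_\theta$-almost surely,*
$$\liminf_t\ \min_an_a(t)/t>0\qquad\text{and}\qquad Y_t\triangleq m_t[N]/m_t[\Pi_0]\to\infty.$$
*Then $\limsup_{\delta\to0}\delta^{-1}\int P_h(\tau_\delta<\infty)\,N(dh)=\infty$.*

*Proof.* We may assume that $S$ lies in the support of $\Pi_1$. Fix $\theta\in S$ and let $Z_t=\log O_t$. We work on the almost-sure event where the hypotheses hold, the empirical means converge to $\theta$, and $\sum_{t\le n}|\xi_t|^4=O(n)$. Constants may depend on the sample path.

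**Growth of the odds.** For some $w>0$ and all large $t$, the expression (F.1) is at most $e^{-2wt}$ on $H$. It is at least $e^{-wt}$ on a sufficiently small ball around $\theta$, and this ball has positive $\Pi_1$-mass. Hence $\liminf Z_t/t>0$.

**Size of the increments.** Choose a bounded set of positive $\Pi_0$-mass. For $R$ and $t$ large enough, the values of (F.1) on this set exceed its values outside the ball $\{|h|\le R\}$ by a factor $e^t$. So the posterior conditioned on $H$ eventually gives this ball mass at least $1/2$.

The ratio $O_t/O_{t-1}$ is the ratio of the predictive densities of the new observation given $H^c$ and given $H$. For large $t$, it is therefore at most $2\exp((|\theta|+|\xi_t|+R)^2/2)$. It follows that $\sum_{t\le n}(Z_t-Z_{t-1})_+^2=O(n)$.

**Averaging over thresholds.** Let $M_0=0$, $M_t=\max\{0,Z_1,\dots,Z_t\}$ and $J_t=M_t-M_{t-1}$. The previous two steps give $\liminf M_n/n>0$ and $\sum_{t\le n}J_t(1+J_t)=O(n)$. In particular, $M_n=O(n)$. By the Cauchy–Schwarz inequality,
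$$\sum_{t\le n}(1-e^{-J_t})\ge\sum_{t\le n}\frac{J_t}{1+J_t}\ge\frac{M_n^2}{\sum_{t\le n}J_t(1+J_t)}=\Omega(n).$$

Let $\sigma(u)=\inf\{t\ge1:Z_t\ge u\}$. For $u\in(M_{t-1},M_t]$, we have $\sigma(u)=t$ and $Z_t=M_t$. Thus
$$\int_0^{M_n}e^{u-Z_{\sigma(u)}}Y_{\sigma(u)}\,du=\sum_{t\le n}(1-e^{-J_t})Y_t.$$
Since $Y_t\to\infty$ and $M_{n+1}=O(n)$, we conclude that
$$\frac1U\int_0^Ue^{u-Z_{\sigma(u)}}Y_{\sigma(u)}\,du\to\infty\qquad\text{as }U\to\infty.\tag{F.2}$$

**Change of measure.** Because $m_t[N]/m_t[\Pi_1]=Y_te^{-Z_t}$,
$$p(u)\triangleq\int P_h(\sigma(u)<\infty)\,N(dh)\ge\int_S\mathbb E_\theta\big[Y_{\sigma(u)}e^{-Z_{\sigma(u)}}\big]\,\Pi(d\theta).$$
By (F.2) and Fatou's lemma, $U^{-1}\int_0^Ue^up(u)\,du\to\infty$. Hence $\limsup_{u\to\infty}e^up(u)=\infty$. Finally, $\sigma(u)=\tau_\delta$ for $\delta=1/(1+e^u)$. ∎

### F.2 Proof of Theorem 1

Suppose that absolute continuity fails. By inner regularity, there is a compact set $E\subseteq H$ with $\Pi(E)=0$ such that
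$$S=\{\theta\notin H:\ \theta\text{ has a unique nearest point in }H,\text{ and it lies in }E\}$$
satisfies $\Pi(S)>0$.

Choose decreasing, relatively open neighborhoods $E_k$ of $E$ in $H$ with $\Pi(E_k)\le2^{-k}$. Let $(h_j)$ be dense in $H$, and put
$$N=\sum_k\Pi_0|_{E_k}+\sum_j2^{-j}\delta_{h_j}.$$
This measure is finite, and $\Pi_0|_{E_k}\le N/k$.

Fix $\theta\in S$ and $k$. The closed set $H\setminus E_k$ misses the nearest point of $\theta$, so some $h_j$ satisfies $|\theta-h_j|<\mathrm{dist}(\theta,H\setminus E_k)$. Almost surely, the likelihood on $H\setminus E_k$ is then uniformly negligible compared with that of $h_j$. Hence $\limsup_tm_t[\Pi_0]/m_t[N]\le1/k$. As $k$ is arbitrary, Lemma 8 applies and contradicts calibration.

For the last statement, note that a nearest point of any $\theta\notin H$ lies on the boundary of an open ball disjoint from $H$. It is therefore not a Lebesgue density point of $H$. By the density theorem, the image of $\Pi_1$ is a nonzero singular measure. It cannot be absolutely continuous with respect to a measure $\Pi_0$ that has a Lebesgue density. ∎

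### F.3 Proof of Theorem 6

We have $\int\Pi(\theta_2<v<\theta_1)\,dv>0$, and $\Pi$ has at most countably many atoms. So there is $v$ such that $S=\{\theta_2<v<\theta_1\}$ has positive prior mass and $\Pi(\{(v,v)\})=0$. Translate the model so that $v=0$.

Let $V_t$ be the sum of all observations up to time $t$. The sampling rule pulls arm 1 if $V_{t-1}\le0$, and arm 2 otherwise. We verify the hypotheses of Lemma 8 with $N=\delta_{(0,0)}$.

Fix $\theta\in S$, and let $\zeta_t$ be the noise in the observation at time $t$. These variables are i.i.d. standard normal. If $V_t>0$, considering the last earlier time at which the sum was nonpositive gives
$$V_t\le\theta_1-\theta_2+\max_{0\le s<t}\sum_{i=s+1}^t(\zeta_i+\theta_2).$$
The maximum exceeds $u>0$ with probability at most $e^{-2|\theta_2|u}$. A symmetric bound holds for $-V_t$. By the Borel–Cantelli lemma, $V_t=O(\log t)$ almost surely.

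It follows that $n_1(t)\theta_1+n_2(t)\theta_2=o(t)$. Both proportions $n_a(t)/t$ therefore have positive limits, and $\bar X_1(t)>0$ for large $t$. For such $t$ and every $h$ with $h_1\le h_2$, the log-likelihood ratio of $h$ to $(0,0)$ satisfies
$$\sum_an_a\Big(h_a\bar X_a-\frac{h_a^2}2\Big)\le h_2V_t-\sum_a\frac{n_ah_a^2}2\le\frac{V_t^2}{n_2}-\frac{n_1h_1^2}2-\frac{n_2h_2^2}4.$$
Here $V_t^2/n_2\to0$, and $\Pi$ has no atom at the origin. Dominated convergence gives $m_t[\Pi_0]/m_t[N]\to0$. Lemma 8 now proves the theorem with $h=(0,0)$. ∎

## G TECHNICAL RESULTS

The first lemma collects standard facts about exponential families.

**Lemma 9.** *Let $B\subset\mathcal M$ be a closed ball and let $r>0$.*

*(a) For every $a\in\mathbb R$, the set $\{\theta\in\Theta:\min_{x\in B}K(x,\theta)\le a\}$ is compact. Consequently, $\max_{h\in H}\ell_h(x)$ is attained for $x\in\mathcal M$, and it is continuous in $x$.*

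*(b) For all $\theta\in\Theta$ and $t\ge1$, we have $P_\theta(\bar X_t\in B)\le\exp(-t\min_{x\in B}K(x,\theta))$.*

*There is also a constant $c<\infty$ such that, for all $x\in B$ and $t\ge1$:*

*(c) $P_{\vartheta(x)}(|\bar X_t-x|>r)\le ce^{-t/c}$;*

*(d) $P_{\vartheta(x)}(|\bar X_t-x|\le r/t)\le c\,t^{-d/2}$.*

*Proof.* (a) The function $A$ is lower semicontinuous on $\mathbb R^d$ and infinite outside $\Theta$, so the set is closed in $\mathbb R^d$. Choose $\epsilon>0$ such that the closed $\epsilon$-neighborhood of $B$ lies in $\mathcal M$. For $x\in B$ and $\theta\ne0$,
$$\epsilon|\theta|+\ell_\theta(x)=\ell_\theta(x+\epsilon\theta/|\theta|)\le A^*(x+\epsilon\theta/|\theta|).$$
Since $A^*$ is bounded on that neighborhood, the set is bounded. The maximum over $H$ is therefore attained. It is a finite convex function on the open set $\mathcal M$, hence continuous.

(b) Let $x^*$ minimize $K(\cdot,\theta)$ over $B$. First-order optimality gives $\langle\vartheta(x^*)-\theta,x-x^*\rangle\ge0$ for $x\in B$. On $\{\bar X_t\in B\}$, the likelihood ratio of $\vartheta(x^*)$ to $\theta$ is thus at least $e^{tK(x^*,\theta)}$. Apply Markov's inequality.

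(c) The Hessian of $A$ is bounded on a neighborhood of the compact set $\vartheta(B)$. Chernoff's bound, applied to each coordinate, gives the claim.

(d) We use the following result of Esseen (1968). If a law $Q$ on $\mathbb R^d$ is not carried by an affine hyperplane, then a sum of $n$ independent draws from $Q$ falls in any given ball of radius $r$ with probability at most $c(Q,r)(1+n)^{-d/2}$.

Let $Q$ be the normalized restriction of $\rho$ to a ball large enough for this condition to hold. There is $\epsilon\in(0,1)$ with $P_{\vartheta(x)}\ge\epsilon Q$ for all $x\in B$. We may therefore generate the observations so that each comes from $Q$ with probability $\epsilon$, independently. Condition on which observations come from $Q$ and on the values of the others. The probability in (d) is then at most
$$c(Q,r)\,\mathbb E\big(1+\mathrm{Bin}(t,\epsilon)\big)^{-d/2}\le c\,t^{-d/2}.\qquad∎$$

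The last lemma is an approximate form of the first-order condition for the reverse information projection (Li, 1999). The exact projection need not be a mixture, whereas we need an actual prior.

**Lemma 10.** *Let $(p_h)_{h\in H}$ be positive probability densities with respect to a common measure. Let $Q$ satisfy $\mathrm{KL}(Q\Vert p_h)<\infty$ for some $h\in H$. Then there is a countable mixture $p_w=\sum_hw_hp_h$ such that $\mathbb E_Q[p_\theta/p_w]\le2$ for every $\theta\in H$.*

*Proof.* The countably supported probability vectors on $H$ form a complete metric space under the $\ell_1$ distance. The function $J(w)=\mathrm{KL}(Q\Vert p_w)$ is nonnegative, lower semicontinuous and finite somewhere. For such a function, the variational principle of Ekeland (1974) gives $w$ with $J(w)<\infty$ and
$$J(w')\ge J(w)-\tfrac12\|w'-w\|_1\qquad\text{for all }w'.$$

Take $w'=(1-s)w+s\delta_\theta$ with $0<s\le1/2$, and let $R=p_\theta/p_w$. Since $\|w'-w\|_1\le2s$,
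$$\mathbb E_Q\big[s^{-1}\log(1+s(R-1))\big]\le1.$$
The integrand is at least $-2\log2$, and it tends to $R-1$ as $s\downarrow0$. Fatou's lemma gives $\mathbb E_Q[R]\le2$. ∎
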